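# Beyond the first switch: sharp limits on multi-band synaptic facilitation by slow astrocytic modulation

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of De Pittà, Volman, Berry and Ben-Jacob, an astrocyte that releases glutamate often enough turns a depressing synapse into one that facilitates over a band of input frequencies. We determine how far this effect can be taken. We assume that gliotransmission is independent of the input and modulates the synapse slowly, and we study the time-averaged mean-field frequency response. This response can have any number $n$ of facilitation bands. We find the exact range of release probabilities that $n$ bands require. For a fully release-decreasing astrocyte we also find the least mean glutamate concentration. This gives lower bounds on the frequency of release events that hold for every release pattern, and the original switching threshold is essentially the first of them. With the original parameters, the depressing synapse cannot acquire five bands. Well-separated bands are exponentially expensive: for 3 dB troughs the least concentration is $e^{(2\pi+o(1))n}$. This last law also holds without the mean-field approximation, for Poisson, regular and other renewal inputs.

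## Author summary

Astrocytes can change which firing rates a synapse prefers. An astrocyte that alternates slowly between levels of activity can make a model synapse prefer several distinct rates on average. We compute the least glial signaling needed for each additional preferred rate, and construct signals that approach this minimum.

## Introduction

Short-term depression and facilitation make a synapse a frequency filter. In the Tsodyks–Markram model, the mean-field release per spike either falls with the input rate or has a single peak [1,2]. De Pittà et al. [3] showed that astrocytic glutamate can move a synapse between these two types by changing its basal release probability. They also computed the frequency of glutamate release events (GREs) at which the switch occurs, using a mean-field treatment of Poisson GREs.

Later work mapped this threshold over parameter space [4], examined the consequences of gliotransmission for long-term plasticity [5], and refined the synaptic mean-field approximation [6]. The filters obtained in [3,4] are low-pass or have one band. Yet [3] emphasizes that astrocytic Ca²⁺ signals are modulated in amplitude and frequency. Could a well-chosen pattern produce the switch with fewer events? Could it produce more than one band, and at what cost?

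We answer these questions for slow modulation. Mathematically, they concern the number of peaks of a mixture. Kemperman gave general criteria for such problems [7], and for Gaussian mixtures with bounded centers the order of growth is known [8,9]. For the synaptic response we obtain explicit optimal constants for every number of peaks.

The tools are classical: Gauss quadrature and the Markov–Krein representation [10], Descartes' rule of signs [11], and Zolotarev's rational functions [12]. The main step added here is a deformation that equalizes the peaks of an arbitrary response without increasing the range of modulation or the glutamate used.

## Methods

### The synapse and the astrocyte

We use the model of [3]. Between spikes, $\dot u=-\Omega_f u$ and $\dot x=\Omega_d(1-x)$. A spike raises $u$ by $U(1-u)$ and then releases the amount $ux$ from $x$. Here $U$ is the basal release probability. At input rate $f$, the mean-field release per spike is

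$$RR(f,U)=\frac{U\Omega_d(\Omega_f+f)}{\Omega_d\Omega_f+U(\Omega_d+\Omega_f)f+Uf^2}=\Omega_d\,\frac{y+b}{y^2+v},\tag{1}$$

where

$$a=\frac{\Omega_f+\Omega_d}{2},\quad b=\frac{\Omega_f-\Omega_d}{2},\quad y=f+a,\quad v=v(U)=\frac{\Omega_d\Omega_f}{U}-a^2\ \ge -b^2 .$$

It has a peak at some $f>0$ exactly when $U<U_{\rm thr}=\Omega_d/(\Omega_d+\Omega_f)$.

A GRE removes $U_Ax_A$ from the astrocytic pool $x_A$ and adds $\beta U_Ax_A$ to the glutamate concentration $G_A$. Between events, $\dot x_A=\Omega_A(1-x_A)$ and $\dot G_A=-\Omega_cG_A$. Glutamate activates a fraction $\Gamma$ of presynaptic receptors:

$$\dot\Gamma=O_GG_A(1-\Gamma)-\Omega_G\Gamma,\qquad U=(1-\Gamma)U^*+\alpha\Gamma,\qquad 0<U^*<1.\tag{2}$$

The astrocyte decreases release if $\alpha<U^*$ and increases it if $\alpha>U^*$. The cases studied in [3] are $\alpha=0$ and $\alpha=1$.

The strength of one undepleted event is $k=\beta U_AO_G/\Omega_c$. The *reference parameters* of [3, Table S1] give $k=1.95$, $U_A=0.6$, $\Omega_A=0.6\ \mathrm s^{-1}$ and $\Omega_G=1/120\ \mathrm s^{-1}$.

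### Averaged response, bands and dose

Brackets denote long-time averages. A *signal* is a bounded, piecewise continuous $G_A(t)\ge0$, independent of the input, for which $U(t)$ has a long-time distribution $\mu$. A signal may be generated by GREs, whose mean frequency we call $f_C$, or be applied directly. Its *averaged response* and its *dose* are

$$\bar R(f)=\langle RR(f,U(t))\rangle=\int RR(f,U)\,d\mu,\qquad D=\frac{O_G\langle G_A\rangle}{\Omega_G}.\tag{3}$$

Equation (3) is the slow-modulation assumption: the synapse follows the current value of $U$, as in Figure 4 of [3]. The same formula describes an ensemble of synapses held at different values of $U$.

The response *has $n$ bands of contrast $\lambda>1$* if there are frequencies $0\le f_0<\dots<f_{2n-1}$ with

$$\bar R(f_0)<\bar R(f_1),\qquad \bar R(f_{j\pm1})\ge\lambda\bar R(f_j)\quad(j=2,4,\dots,2n-2).$$

It *has $n$ bands* if this holds for some $\lambda>1$. Equivalently, it has at least $n$ peaks in $f>0$. Each peak ends an interval of positive slope, which is the criterion for facilitation used in [3].

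## Results

All proofs are in Text S1.

### Intermittent gliotransmission splits the facilitation band

Take the facilitating synapse of [3], with $\Omega_d=\Omega_f=2\ \mathrm s^{-1}$ and $U^*=0.15$. Use the reference astrocyte with $\alpha=0$. Let it be silent for $2/27$ of the time and release periodically at 1 Hz otherwise. If the epochs are long enough, then, with frequencies in Hz,

$$\bar R(0)<0.0123,\quad \bar R(4)>0.0181,\quad \bar R(15)<0.0170,\quad \bar R(48)>0.0180.\tag{4}$$

Thus two bands already occur with the original parameters.

### The depth of modulation determines the possible number of bands

For $v>0$ let $\theta(v)=\pi/2+\arctan(b/\sqrt v)$, and set

$$Y_n(v)=\sqrt v\,\cot\frac{\theta(v)}{2n},\qquad X_n(v)=\sqrt v\,\tan\frac{\pi-\theta(v)}{2n}.$$

For $v=-\gamma^2$ with $0\le\gamma\le|b|$, set $X_n=0$. In this range, set $Y_n=0$ if $b\ge0$, and $Y_n=\gamma\coth\big(\tfrac1{2n}\operatorname{artanh}(\gamma/|b|)\big)$ if $b<0$, with endpoint values defined by continuity.

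For a range $0<U_{\min}<U_{\max}\le1$, write $v_{\min}=v(U_{\max})$ and $v_{\max}=v(U_{\min})$.

**Theorem 1.** *Let $n\ge2$. Some distribution on $[U_{\min},U_{\max}]$ gives a response (3) with $n$ bands if and only if*

$$\max\{a,\,Y_n(v_{\min})\}<X_n(v_{\max}).$$

For example, suppose $\Omega_d=\Omega_f$ and $U_{\max}\le1/2$. The condition then says that the odds $U/(1-U)$ must vary by a factor greater than $\cot^4(\pi/4n)$. For two bands this factor is about 34.

Release-increasing astrocytes can also create bands. If $\Omega_d=\Omega_f$ and $\alpha=1$, some signal gives $n$ bands exactly when $U^*<\sin^2(\pi/4n)$. The value $U^*=0.15$ narrowly misses the two-band threshold $0.146\ldots$

### The switching frequency is the first in a sequence of lower bounds

Put $v^*=v(U^*)$ and $y_n=\max\{a,Y_n(v^*)\}$, and define

$$D_n=\frac{U^*}{\Omega_d\Omega_f}\left(a^2+\frac{4n^2-1}{3}\,y_n^2+2nb\,y_n\right)-1.\tag{5}$$

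**Theorem 2.** *Let $n\ge1$ and $0\le\alpha<U^*$.*

*(i) Every signal whose response (3) has $n$ bands has $D\ge D_n$. If the signal is generated by GREs, in any temporal pattern, then*

$$f_C\ge\frac{\Omega_G}{k}D_n\qquad\text{and}\qquad D_n\le\frac{k\,\Omega_A}{U_A\Omega_G}.$$

*(ii) Let $\alpha=0$ and $\varepsilon>0$. Some signal gives $n$ bands with $D<D_n+\varepsilon$. If $k$ and $\Omega_G/(k\Omega_A)$ are small enough, some GRE pattern gives $n$ bands with $kf_C/\Omega_G<D_n+\varepsilon$.*

For a depressing synapse, $D_1=U^*/U_{\rm thr}-1$. The corresponding frequency is the switching threshold of [3], apart from its correction for pool depletion. No amplitude or frequency modulation of Ca²⁺ oscillations can therefore bring the switch below $\Omega_GD_1/k$. If $v^*>0$, the later thresholds grow as

$$D_n\sim\frac{16\,U^*v^*}{3\,\Omega_d\Omega_f\,\theta(v^*)^2}\;n^4 .$$

The table gives the bounds, rounded down, for the depressing synapse of [3] ($\Omega_d=2\ \mathrm s^{-1}$, $\Omega_f=10/3\ \mathrm s^{-1}$, $U^*=1/2$). The reference astrocyte can supply a dose of at most 234.

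| Bands $n$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $D_n$ | 0.333 | 10.1 | 56.7 | 184 | 454 |
| Lower bound on $f_C$ (Hz) | 0.0014 | 0.043 | 0.24 | 0.78 | unattainable |

The first entry agrees with the value of about 0.0015 Hz reported in [3].

### Well-separated bands have an exponential cost

Near the thresholds above, the troughs between bands are shallow. We now prescribe their depth. Let $K$ be the complete elliptic integral of the first kind as a function of its modulus, let $\operatorname{cs}$ be the Jacobi function, and write $\kappa'=\sqrt{1-\kappa^2}$. Define $\Lambda$, $\kappa$ and $Z_n$ by

$$\Lambda=\exp\frac{2\pi K(\sqrt{1-\lambda^{-2}})}{K(1/\lambda)},\qquad \frac{K(\kappa)}{K(\kappa')}=\frac n\pi\log\Lambda,\qquad Z_n(\lambda)=\frac{\operatorname{cs}^4\big(K(\kappa)/2n,\ \kappa\big)}{\kappa'^2}.$$

**Theorem 3.** *Fix $\lambda>1$.*

*(i) Let $\Omega_d=\Omega_f$, $U_{\max}\le1/2$ and $n\ge2$. Some distribution on $[U_{\min},U_{\max}]$ gives a response (3) with $n$ bands of contrast $\lambda$ if and only if $v_{\max}/v_{\min}\ge Z_n(\lambda)$.*

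*(ii) Let $\alpha=0$ and fix any $\Omega_d,\Omega_f,U^*$. The infimum of the doses of signals giving $n$ bands of contrast $\lambda$ is $\Lambda^{n+o(n)}$ as $n\to\infty$.*

*(iii) Statement (ii) remains true if $RR$ in (3) is replaced by the exact stationary mean release for interspike intervals $T_i/f$. Here the $T_i>0$ are independent, with any fixed law of mean one.*

For 3 dB troughs, $\lambda=\sqrt2$ and $\Lambda=e^{2\pi}\approx535$. This asymptotic factor per band depends neither on the synaptic time constants nor on the interval distribution.

## Discussion

The transition found in [3] is the first of infinitely many. The later ones are limited by the supply of gliotransmitter. For $\alpha=0$, the dose fixes the harmonic mean of the release probability regardless of how release is timed. The finite recycling rate of the astrocytic pool then bounds the number of bands.

The results also apply outside synaptic physiology. For $b=0$, equation (1) is a hyperbolic secant in $\log y$. Theorem 1 thus says that a positive mixture of the functions $\operatorname{sech}(t-s)$, $|s|\le A$, can have $n\ge2$ modes exactly when $e^A>\cot(\pi/4n)$. The case $n=2$ is the familiar criterion for resolving two Debye relaxation peaks. We know of no earlier formula for general $n$.

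Our conclusions concern the averaged response, since each instantaneous curve (1) has at most one peak. We do not prove lower bounds for a synapse that lags behind fast changes of $U$, or for an astrocyte driven by the synapse it regulates. We also leave open the optimal GRE frequency at fixed event strength, such as $k=1.95$, and the least dose for release-increasing astrocytes.

# Supplementary Text S1

## I. Signals and distributions

### 1. The dose fixes the mean of $v$

Since $G_A$ is bounded, $\Gamma$ eventually stays away from 1. Divide (2) by $1-\Gamma$ and average. The left side is the derivative of a bounded function, so $D=\langle\Gamma/(1-\Gamma)\rangle$. For $\alpha<U^*$ this gives

$$D=\Big\langle\frac{U^*-U}{U-\alpha}\Big\rangle\ \ge\ U^*\langle 1/U\rangle-1=\frac{U^*(\langle v\rangle+a^2)}{\Omega_d\Omega_f}-1,\tag{S1}$$

with equality if $\alpha=0$.

During a time $L$, GREs remove at most $1+\Omega_AL$ from the pool, and each removes at most $U_A$. They therefore generate a bounded $G_A$, with $\Omega_c\langle G_A\rangle\le\beta\min(U_Af_C,\Omega_A)$. Hence

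$$D\le\frac{k}{\Omega_G}\min\Big(f_C,\frac{\Omega_A}{U_A}\Big).\tag{S2}$$

### 2. Realizing a distribution

Suppose that $\mu$ has finitely many atoms $U_i$, with weights $p_i$, strictly between $\alpha$ and $U^*$. Put $d_i=(U^*-U_i)/(U_i-\alpha)$. Cycle through epochs of lengths $p_iL$, holding $G_A=\Omega_Gd_i/O_G$ in epoch $i$. There $U$ relaxes exponentially to $U_i$. The distribution of $U$ thus tends to $\mu$ as $L\to\infty$, and the dose is $\sum p_id_i$.

To use GREs instead, release periodically at frequency $\nu_i=\Omega_Gd_i/k$ in epoch $i$. The system converges to a periodic state in which the pool just before an event is

$$x_A(\nu)=\frac{1-e^{-\Omega_A/\nu}}{1-(1-U_A)e^{-\Omega_A/\nu}}.\tag{S3}$$

In that state $\langle1/(1-\Gamma)\rangle=1+d_ix_A(\nu_i)$. Over one period, $\log(1-\Gamma)$ ranges over an interval of length at most $\int O_GG_A\,dt\le k$. If $k\to0$ and $\Omega_G/(k\Omega_A)\to0$, then $x_A(\nu_i)\to1$ and $U\to U_i$ uniformly. Long epochs again approximate $\mu$, with $kf_C/\Omega_G\to\sum p_id_i$.

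Both approximations preserve any finite set of strict inequalities between values of $\bar R$.

## II. Extremal responses

In Sections 1–4, $a>|b|$ are arbitrary real numbers. We regard $\mu$ as a distribution of $v$ on $[v_{\min},v_{\max}]$, where $v_{\min}\ge-b^2$. With $z=y^2$, the response is proportional to

$$(\sqrt z+b)S(z),\qquad S(z)=\int\frac{d\mu(v)}{z+v}.$$

Put $N=2n-1$ and $\epsilon_i=(-1)^{i-1}$. By partial fractions, distributions with $n$ atoms correspond exactly to sequences $t_1<\dots<t_N$ through

$$S(z)=\prod_{i=1}^N(z+t_i)^{-\epsilon_i}.$$

The atoms are $t_1,t_3,\dots,t_N$. Expanding at infinity shows that the mean is $\sum\epsilon_it_i$. The negative logarithmic derivative of the response is

$$g_t(z)=\sum_{i=1}^N\frac{\epsilon_i}{z+t_i}-\frac1{2\sqrt z(\sqrt z+b)}.$$

The derivative of $(y+b)/(y^2+v)$ has the sign of $v+b^2-(y+b)^2$. Thus $g_t>0$ for large $z$, and its zeros satisfy

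$$t_1+b^2\le(y+b)^2\le t_N+b^2,\tag{S4}$$

with strict inequalities if $n\ge2$.

### 1. Counting zeros

Descartes' rule for Laplace transforms [11] states that the transform of a nonzero function with at most $m$ sign changes has at most $m$ zeros in its open half-line of convergence, counted with multiplicity. For integers $p\ge2$,

$$(z+s)^{-p}=\frac1{(p-1)!}\int_0^\infty\tau^{p-1}e^{-\tau z}e^{-\tau s}\,d\tau .$$

Two applications of the rule give the same bound for $\int_{-b^2}^\infty h(s)(z+s)^{-p}ds$ on $z>b^2$, whenever $h$ is bounded, nonzero and has at most $m$ sign changes.

**Lemma 1.** *The function $g_t$ has at most $N$ zeros in $z>b^2$, counted with multiplicity.*

*Proof.* The function $\log(\sqrt z+b)$ has imaginary part in $(0,\pi)$ on the upper half-plane, is real for $z>b^2$, and is $o(z)$. Differentiating its Nevanlinna representation [10] gives

$$\frac1{2\sqrt z(\sqrt z+b)}=\int_{-b^2}^\infty\frac{\xi_0(s)\,ds}{(z+s)^2},\qquad \xi_0(s)=\frac1\pi\arg\big(b+\sqrt{-s+i0}\big)\in[0,1].$$

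The sum in $g_t$ has the same form, with $\xi_0$ replaced by the indicator $\xi$ of $(t_1,t_2)\cup(t_3,t_4)\cup\dots\cup(t_N,\infty)$. The difference $\xi-\xi_0$ has at most $N$ sign changes. It is nonzero because $0<\xi_0(s)<1$ for $s>0$. ∎

**Lemma 2.** *Let $-b^2\le s_1<\dots<s_m$. Suppose that $H(z)=\sum c_i(z+s_i)^{-2}$ is not identically zero and has $m-1$ distinct zeros in $z>b^2$. Then these zeros are simple and there are no others. The $c_i$ are nonzero and alternate in sign, and $\sum c_i$ has the sign of $c_m$.*

*Proof.* Write $H(z)=2\int C(s)(z+s)^{-3}ds$, where $C(s)=\sum_{s_i\le s}c_i$. The step function $C$ has at most $m-1$ sign changes, and by the rule above it has exactly that many. So the $m$ partial sums strictly alternate in sign, and $H$ has no further or multiple zeros. Each $c_i$ has the sign of the $i$-th partial sum. ∎

### 2. Reduction to $n$ levels of modulation

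If $g_t$ has $N$ distinct zeros $z_1<\dots<z_N$, put

$$L_j(t)=\int_{z_j}^{z_{j+1}}|g_t|\,dz\qquad(1\le j<N).$$

These are the logarithms of the successive peak-to-trough ratios.

**Lemma 3.** *Suppose that $\mu$ gives $n$ bands of contrast $\lambda$. Then some distribution with $n$ atoms in $[v_{\min},v_{\max}]$, and with no larger mean, has $N$ distinct zeros $z_j\ge a^2$ and all $L_j\ge\log\lambda$.*

*Proof.* Put $\zeta_j=(f_j+a)^2$ and $\Pi(v)=\prod_{j=0}^{N}(v+\zeta_j)$. If $\mu$ is supported on at most $n$ points, keep it.

Otherwise, take the $n$-point Gauss quadrature for $d\mu/\Pi$. It has nodes $\sigma_1<\dots<\sigma_n$ in $[v_{\min},v_{\max}]$ and weights $w_i>0$, and it is exact for polynomials of degree at most $2n-1$. The measure $\mu'=\sum w_i\Pi(\sigma_i)\delta_{\sigma_i}$ therefore agrees with $\mu$ on every function $p/\Pi$ with $\deg p\le2n-1$. These functions include each $1/(v+\zeta_j)$. After normalization, $\mu'$ has the same response ratios at the $f_j$.

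Let $m$ be the mean of the normalized measure. Polynomial division gives

$$(v-m)\Pi(v)=(v+r)\prod_i(v-\sigma_i)^2+p(v),\qquad \deg p\le2n-1,$$

with $r=\sum\zeta_j+2\sum\sigma_i-m$. For $v\ge-b^2$,

$$v+r=\sum\zeta_j+\Big(v+2\sum\sigma_i-\sigma_n\Big)+(\sigma_n-m)>0.$$

Indeed, the first sum is at least $2na^2$, the middle term is at least $-2nb^2$, and the last is nonnegative. Moreover,

$$\int \frac p\Pi\,d\mu=\int \frac p\Pi\,d\mu'=\int(v-m)\,d\mu'=0.$$

Hence $\int(v-m)\,d\mu\ge0$, so the mean has not increased.

The resulting response tends to zero at infinity. Put $\zeta_{N+1}=\infty$. For odd $j$, the interval $(\zeta_{j-1},\zeta_{j+1})$ contains a local maximum at least as high as the value at $\zeta_j$. For even $j\ge2$, it contains a local minimum at least as low. This gives $N$ critical points. By Lemma 1 there are exactly $n$ atoms and no other critical points. The extrema therefore alternate, and their ratios are at least $\lambda$. ∎

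### 3. Equalizing the peaks

Call an $n$-atom distribution *$\lambda$-equiripple* if $g_t$ has $N$ distinct zeros in $[a^2,\infty)$ and every $L_j$ equals $\log\lambda$.

**Proposition 4.** *If $\mu$ gives $n\ge2$ bands of contrast $\lambda$, there is a $\lambda$-equiripple distribution on $[v_{\min},v_{\max}]$ with no larger mean.*

*Proof.* Let $\mathcal K$ be the set of sequences $v_{\min}\le t_1<\dots<t_N\le v_{\max}$ for which $g_t$ has $N$ distinct zeros in $[a^2,\infty)$ and all $L_j\ge\log\lambda$. By Lemma 3 it contains a point whose mean is at most that of $\mu$.

The set $\mathcal K$ is compact. Its zeros are bounded by (S4). They stay separated, because $g_t$ is uniformly bounded on $[a^2,\infty)$ and $L_j\ge\log\lambda$. A limit point therefore still has $N$ distinct zeros. If two neighboring $t_i$ coincided there, their terms would cancel, contradicting Lemma 1 for the shorter sequence.

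Choose $t\in\mathcal K$ of least mean, and suppose that $L_{j_0}>\log\lambda$ for some $j_0$. The zeros are simple, so the $z_j$ and $L_j$ are smooth near $t$. Consider variations with $\dot t_1=0$. Then

$$\dot g(z)=\sum_{i=2}^N\frac{c_i}{(z+t_i)^2},\quad c_i=-\epsilon_i\dot t_i,\qquad \dot L_j=\epsilon_j\int_{z_j}^{z_{j+1}}\dot g\,dz.$$

Impose $\dot L_j=0$ for all $j\ne j_0$. These are $N-2$ linear conditions on $N-1$ unknowns. For any nonzero solution, $\dot g$ has a zero inside each of the $N-2$ intervals. By Lemma 2, none of its coefficients vanishes. The solution space is therefore one-dimensional, and the conditions have full rank. The implicit function theorem gives a curve through $t$, tangent to this space, along which $t_1$ and these $L_j$ are constant.

Orient the curve so that $c_N>0$. Lemma 2 now gives three facts.

- The $c_i$ alternate, so $\dot t_i<0$ for all $i\ge2$. The support stays in the allowed range.
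- The mean changes at rate $-\sum c_i<0$.
- The function $\dot g$ is positive near infinity and has $N-2$ simple zeros, all to the right of $z_1$. As $N-2$ is odd, $\dot g(z_1)<0$. Since $g_t'(z_1)>0$, we get $\dot z_1>0$.

A short step along the curve stays in $\mathcal K$ and lowers the mean. This contradicts the choice of $t$. ∎

### 4. The limit of vanishing contrast

Write $S=P/Q$, with $P$ and $Q$ monic of degrees $n-1$ and $n$. For a monic polynomial $W$ with $2n$ positive roots, consider

$$(y+b)P(y^2)-cQ(y^2)=-cW(y).\tag{S5}$$

Comparing odd and even parts gives the unique solution. The constant $1/c$ is the sum of the roots of $W$, and

$$P(y^2)=c\,\frac{W(-y)-W(y)}{2y},\qquad Q(y^2)=\frac{W(-y)+W(y)}2+\frac bc\,P(y^2).$$

**Lemma 5.** *For $y_0>|b|$, the choice $W=(y-y_0)^{2n}$ defines an $n$-atom distribution $\mu_{y_0}$ with mean*

$$m_n(y_0)=\tfrac13(4n^2-1)y_0^2+2nb\,y_0,$$

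*which increases with $y_0$. For $v\ge-b^2$, we have $t_1\ge v$ if and only if $y_0\ge Y_n(v)$, and likewise with strict inequalities. For $n\ge2$, we have $t_N<v$ if and only if $y_0<X_n(v)$.*

*Proof.* Substituting $y=i\sqrt v$ gives

$$\frac{c}{S(-v)}=b+F(v),\qquad F(v)=\sqrt v\,\cot\Big(2n\arctan\frac{\sqrt v}{y_0}\Big).$$

The rational function $F$ has degree $n$, with finite poles at $y_0^2\tan^2(j\pi/2n)$ for $1\le j<n$. On each of the $n$ intervals into which they divide the real line, $F$ runs from $+\infty$ to $-\infty$. It therefore takes each real value exactly once on each interval, and is decreasing there. So the zeros and poles of $S$ interlace, as required.

The expansion $1/S(z)=z+m_n+O(1/z)$ gives

$$m_n=\Big[\tbinom{2n}2-\tfrac1{2n}\tbinom{2n}3\Big]y_0^2+2nb\,y_0,$$

which is the stated mean. Its derivative is at least $2n(y_0+b)>0$.

Next, $t_1\ge v$ means that $v$ lies in the first interval and $F(v)\ge-b$. For $v>0$ this reads $2n\arctan(\sqrt v/y_0)\le\theta(v)$. For $v=-\gamma^2$ it reads $\gamma\coth(2n\operatorname{artanh}(\gamma/y_0))\ge-b$, which holds strictly when $b\ge0$. In every case, solving for $y_0$ gives $y_0\ge Y_n(v)$.

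Finally, $t_N<v$ means that $v$ lies in the last interval and $F(v)<-b$. For $n\ge2$ this reads $v>0$ and $2n\arctan(\sqrt v/y_0)>(n-1)\pi+\theta(v)$. That is $y_0<X_n(v)$. ∎

**Proposition 6.** *(a) If $\mu$ gives $n$ bands, then for some $y_0\ge a$ the distribution $\mu_{y_0}$ lies in $[v_{\min},v_{\max}]$ and has no larger mean.*

*(b) If $y_0>a$, there are $n$-atom distributions arbitrarily close to $\mu_{y_0}$ that give $n$ bands.*

*Proof.* (a) For $n\ge2$, apply Proposition 4 with $\lambda\downarrow1$. Pass to a subsequence along which $t$ and the $z_j$ converge. By Rolle's theorem, the limit $g_t$ has $N$ zeros counted with multiplicity. As before, Lemma 1 forces the $t_i$ to be distinct. Also

$$\int_{z_1}^{z_N}|g_t|\,dz=\lim\,(N-1)\log\lambda=0.$$

So all the zeros coincide, at some $y_0^2\ge a^2$. For $n=1$, Lemma 3 gives this directly.

The response minus its value at $y_0$ now vanishes to order $2n$. Its numerator has degree $2n$, so (S5) holds with $W=(y-y_0)^{2n}$.

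(b) Give $W$ distinct roots close to $y_0$, all greater than $a$. Interlacing persists, so $P/Q$ still defines an $n$-atom distribution. By (S5), the response crosses one level at $2n$ points and is below that level for large $y$. It therefore has $n$ bands. ∎

### 5. Proofs of Theorems 1 and 2

*Theorem 1.* Suppose that $\mu$ gives $n$ bands. Contract it slightly toward $v_{\min}$. This keeps the bands and moves its support strictly below $v_{\max}$. Proposition 6(a) and Lemma 5 then give

$$\max\{a,Y_n(v_{\min})\}\le y_0<X_n(v_{\max}).$$

Conversely, choose $y_0$ strictly between the two sides of the stated inequality and apply Proposition 6(b). The resulting atoms are interior to the range. Section I.2 therefore realizes them whenever the range lies between $\alpha$ and $U^*$. ∎

*Theorem 2.* Here $v\ge v^*$. Proposition 6(a) and Lemma 5 give $y_0\ge y_n$, and hence $\langle v\rangle\ge m_n(y_n)$. Part (i) follows from (S1) and (S2). For (ii), take $y_0$ slightly above $y_n$, apply Proposition 6(b), and use Section I.2. ∎

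### 6. Proof of Theorem 3(i)

Let $b=0$. Equiripple distributions exist for all $n\ge2$ and $\lambda>1$. To see this, place atoms at $M^{4i}$, $1\le i\le n$, with weights proportional to $M^{2i}$. The response is proportional to $\sum_i(y/M^{2i}+M^{2i}/y)^{-1}$. As $M\to\infty$, this tends to $1/2$ at $y=M^{2i}$ and to $0$ at $y=M^{2i-1}$. Now apply Proposition 4.

We next identify any equiripple distribution with $t_1>0$, following the classical calculation for Zolotarev's functions [12]. Normalize its response $R(y)$ so that the peaks have height 1 and the troughs $1/\lambda$. It is an odd rational function of degree $2n$.

The equation $R=1$ has $n$ double roots. The equation $R=1/\lambda$ has $n-1$ double roots and two simple roots $0<\ell_1<\ell_2$. The double roots and their negatives account for all $4n-2$ zeros of $R'$. Comparing zeros and poles gives a constant $C>0$ with

$$R'^2(\ell_1^2-y^2)(\ell_2^2-y^2)=C^2(1-R^2)(\lambda^{-2}-R^2).$$

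Put $\kappa'=\ell_1/\ell_2$. Separating variables and integrating over $0\le y\le\ell_1$ gives $K(1/\lambda)=CK(\kappa')/\ell_2$.

On the imaginary axis $y=i\omega$, the points $\sqrt{t_j}$ cut $\omega>0$ into $2n$ intervals. On each of them $|R|$ runs monotonically between $0$ and $\infty$. So on each interval

$$C\int\frac{d\omega}{\sqrt{(\ell_1^2+\omega^2)(\ell_2^2+\omega^2)}}=K\big(\sqrt{1-\lambda^{-2}}\big).$$

Over the whole half-line the left side equals $CK(\kappa)/\ell_2$. Consequently,

$$\frac{K(\kappa)}{K(\kappa')}=\frac n\pi\log\Lambda,\qquad \sqrt{t_j}=\ell_1\operatorname{sc}\Big(\frac{jK(\kappa)}{2n},\kappa\Big).$$

The identity $\operatorname{sc}(K-s)=\operatorname{cs}(s)/\kappa'$ now gives $t_N/t_1=Z_n(\lambda)$. With Proposition 4, this proves necessity.

For sufficiency, rescale an equiripple distribution so that $t_1=v_{\min}$. Since $U_{\max}\le1/2$, we have $v_{\min}\ge a^2$. By (S4), all extrema then lie in $y>a$. ∎

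We record two consequences. First, $\operatorname{sc}$ is convex on $[0,K)$ and vanishes at 0, so $t_N/t_{N-1}=t_2/t_1\ge4$. Hence

$$\tfrac34\,t_1Z_n(\lambda)\le t_N-t_{N-1}\le\sum\epsilon_it_i\le t_1Z_n(\lambda).\tag{S6}$$

Second, $K(\kappa)=\log(4/\kappa')+o(1)$ and $K(\kappa')=\pi/2+O(\kappa'^2)$ as $\kappa\to1$. Thus, as $n\to\infty$, we have $\kappa'^2\sim16\Lambda^{-n}$ and $K(\kappa)/2n\to\frac14\log\Lambda$. Since $\operatorname{cs}\to1/\sinh$,

$$Z_n(\lambda)\sim\Lambda^{n-1}(1-\Lambda^{-1/2})^{-4}.\tag{S7}$$

### 7. Proofs of Theorem 3(ii) and (iii)

We use only two properties of the release function $R(f,U)$.

**(A)** As $f\to\infty$, $R/R_0\to1$ uniformly in $0<U\le1$, where $R_0=\Omega_df/(f^2+\Omega_d\Omega_f/U)$.

**(B)** For every $B>0$, the ratio $R/U$ extends to a positive continuous function on $[0,B]\times[0,1]$.

Both are immediate for (1).

*Verification for renewal input.* Let $u,x$ be the values used by a spike. Put $q_f=e^{-\Omega_fT/f}$ and $q_d=e^{-\Omega_dT/f}$, with means $\phi_f$ and $\phi_d$. The next values satisfy

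$$u'=U+(1-U)q_fu,\qquad 1-x'=q_d\big[u+(1-u)(1-x)\big].$$

Iterating backward expresses the stationary $u/U$ and $1-x$ as series. On $[0,B]\times[0,1]$, their terms are continuous and are bounded by products of the $q$'s at $f=B$. These bounds have summable expectations. Also $u/U\ge1$ and $x>0$. Dominated convergence gives (B) for $R=\mathbb E[ux]$.

Taking moments in the recursion gives

$$\frac1{\mathbb Eu}=\phi_f+\frac{1-\phi_f}U,\qquad 1-\mathbb Ex=\frac{R\,\phi_d}{1-\phi_d},\qquad \frac{\operatorname{Var}u}{(\mathbb Eu)^2}\le\frac{\operatorname{Var}q_f}{1-\mathbb Eq_f^2}=:\eta^2 .$$

As in [2], we bound the covariance by Cauchy–Schwarz. Since $0\le x\le1$, this gives $|R-\mathbb Eu\,\mathbb Ex|\le\frac12\eta\,\mathbb Eu$, that is,

$$\Big|R\Big(\phi_f+\frac{1-\phi_f}{U}+\frac{\phi_d}{1-\phi_d}\Big)-1\Big|\le\frac\eta2 .$$

By dominated convergence, $f(1-\phi_f)\to\Omega_f$, $f(1-\phi_d)\to\Omega_d$, $f(1-\mathbb Eq_f^2)\to2\Omega_f$ and $f\,\mathbb E(1-q_f)^2\to0$. Thus $\eta\to0$, and (A) follows.

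The function $R_0$ has the form (1) with $b=0$, $y=f$ and $v=\Omega_d\Omega_f/U$. Sections 1–3 and 6 therefore apply to it on $f\ge B$, with $B$ in place of $a$.

*Lower bound.* Fix $1<\lambda'<\lambda$. By (A), choose $B$ so that replacing $R$ by $R_0$ changes response ratios on $f\ge B$ by a factor of at most $\lambda/\lambda'$, for every $\mu$.

By (B), the functions $\log\bar R$ are equicontinuous on $[0,B]$, uniformly in $\mu$. So the number of the points $f_j$ in $[0,B]$ is bounded independently of $n$ and $\mu$. Discarding a bounded number $n_0$ of bands leaves $n-n_0$ bands of contrast $\lambda'$ for $R_0$.

Apply Proposition 4 and (S6), with $t_1\ge\Omega_d\Omega_f/U^*$. Together with (S1), they give

$$D+1=U^*\langle1/U\rangle\ge\tfrac34Z_{n-n_0}(\lambda').$$

*Upper bound.* Fix $\lambda''>\lambda$. Take a $\lambda''$-equiripple distribution for $R_0$ with $n+1$ atoms. Scale it so that $t_1$ is a large constant, independent of $n$ and greater than $\Omega_d\Omega_f/U^*$. By (S4), all its extrema lie above $\sqrt{t_1}$.

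By (A), its last $n$ peaks give bands of contrast greater than $\lambda$ for $R$. Section I.2 and (S6) realize these bands with a dose $O(Z_{n+1}(\lambda''))$.

Finally, apply (S7) and let $\lambda',\lambda''\to\lambda$. Since $\Lambda$ is continuous in $\lambda$, the two bounds give $\Lambda^{n+o(n)}$. ∎

## Appendix: Verification of the two-band example

Here $RR=2y/(y^2+v)$ with $y=f+2$, and the silent state has $v=68/3$.

In the periodic state at 1 Hz, (S3) gives $x_A=0.57809\ldots$ The integral of $O_GG_A$ over one period is then $k_1=kx_A=1.1272\ldots$ Hence $D=120k_1$, and (S1) gives $\langle v\rangle<3631$.

Next, $w=1-\Gamma$ satisfies $\dot w\le\Omega_G-O_GG_Aw$, so

$$w(t)\le\Omega_G\int_0^\infty\exp\Big(-\int_{t-\tau}^tO_GG_A\Big)d\tau.$$

Write $\tau=j+s$, with $j$ an integer and $0\le s<1$. The inner integral is $jk_1+V$, where $0\le V\le k_1$ and $\langle V\rangle=sk_1$. Convexity gives $\langle e^{-V}\rangle\le1-s(1-e^{-k_1})$. Integrating in $s$ and summing in $j$ yields

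$$\langle w\rangle\le\tfrac12\Omega_G\coth(k_1/2)<0.00816,\qquad\text{so}\qquad v(\langle U\rangle)>3260 .$$

The function $RR$ is convex in $v$ and concave in $U$. By Jensen's inequality, the response in the active state lies between $2y/(y^2+3631)$ and $2y/(y^2+3260)$. In the limit of long epochs, therefore,

$$\frac{50}{27}\,\frac{y}{y^2+3631}\ \le\ \bar R-\frac4{27}\,\frac{y}{y^2+68/3}\ \le\ \frac{50}{27}\,\frac{y}{y^2+3260}.$$

Substituting $y=2,6,17,50$ gives the inequalities (4). They are strict, so they persist for sufficiently long finite epochs. ∎
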